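# Local Solves, Global Values: Error Bounds for Actor-Critic MPC with Semiconcave Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critic for model predictive control (MPC) is often fitted to the values returned by a local solver that uses the previous critic as its terminal cost. The standard theory of this scheme requires globally optimal solves. We prove a global error bound that requires only approximate Karush–Kuhn–Tucker (KKT) points.

We consider deterministic discounted problems with sampling time $h$, smooth data on an invariant compact convex domain in $\mathbb R^n$, convex input constraints, and a Hamiltonian that is strongly convex in the input. The critics have uniformly bounded value, slope, and upper curvature. Suppose that each critic fits the values of $\eta$-stationary plans within $\delta$ on all but a fraction $\beta$ of the states. Then, for any fixed prediction time, the critics approach the optimal value function at the rate of exact value iteration, up to a uniform error $O\big(h+(\sqrt\delta+\eta+\beta)^{1/(2n+1)}\big)$. Neither the first critic nor the warm starts need to be nearly optimal.

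For $n\ge2$, the exponent of $\delta$ cannot exceed $2/(n+1)$. If the fit holds at every state and also respects the solver's multipliers, the error improves to $O(h+\sqrt\delta+\eta)$. We also derive a bound on the global suboptimality of actor-critic MPC in closed loop.

**Index Terms:** model predictive control, reinforcement learning, value iteration, global optimality

## I. Introduction

Nonlinear MPC relies on local optimization. The solver returns a stationary point, and the initial guess determines which one. Reinforcement learning (RL) instead builds an actor and a critic over the whole state space. The two are combined in the hope that they will reach the global optimum together.

The AC4MPC algorithm of Reiter et al. [1] uses the critic in the terminal cost and the actor for the initial guess. Its guarantee allows local solves, but it only compares the closed loop with the actor. Other methods train the critic on the MPC values [2], [3]. This is fitted value iteration, whose error bounds refer to the optimal value function $J^*$ but assume that each subproblem is solved globally [4], [5]. Jordana et al. [3, Sect. V] point out that their gradient-based solver need not meet this assumption.

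This leaves a basic question. Can a critic and a local solver agree with each other, iteration after iteration, while both remain far from $J^*$?

We show that they cannot, provided that the critics are uniformly semiconcave, the Hamiltonian is strongly convex in the input, and the sampling time is short. The prediction horizon may be long, and the subproblems may have many local minima.

Individual solves need not be nearly optimal. An iteration with a perfect fit can differ from the Bellman update by a constant (Sect. V-A). We therefore follow a different quantity, the critic's worst violation of the Hamilton–Jacobi–Bellman (HJB) inequality. Every stationary plan contracts this violation. A volume argument transfers the contraction to the next critic, even though that critic is fitted to values only.

### A. Related Work

The guarantees in [1] and [6] are relative to a guiding policy. Ghezzi et al. [7] prove that a Newton step reduces the error of a learned policy quadratically, assuming second-order sufficiency and a policy already close to the MPC solution. The bound in [2] assumes an optimal planner and a critic close to $J^*$. Global convergence of CACTO is proved for finite state and input spaces with exact greedy updates [8]. Local optimality in policy space is studied in [9], [10], and the relation between local minimizers of trajectory optimization and of dynamic programming in [11].

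The closest earlier idea is due to Atkeson [12]. He proposed to obtain global optimality by keeping the value models of locally optimized trajectories consistent. The library in Sect. IV-B is a version of his scheme. Training critics with solver derivatives appears in [13]. We are not aware of an earlier bound on the distance to $J^*$ for continuous-state value iteration with arbitrary stationary plans.

Several of our ingredients are classical. Regular synthesis gives conditions under which an exact family of extremals is optimal [14]. In symplectic geometry, Sard-type arguments recover the derivative of a function from the action values of extremals, and have been combined with conservation of the Hamiltonian [15], [16]. Our volume argument is a quantitative relative of this idea, in the spirit of [17], and uses Minty's parametrization [18]. Lemma 1 is a standard verification argument, cf. [19]. Lemma 2 is a discrete form of the identity between the Hamiltonian and the discounted cost, cf. [20].

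### B. Contribution

Under the assumptions of Sect. II, we prove:

- a global error bound for fitted value iteration with local solves, allowing shooting gaps, inexact stationarity, and failure on a small set of states (Theorem 6);
- a bound on the global suboptimality of AC4MPC in terms of the Bellman error and the improvement found by its solver (Corollary 7);
- bounds without explicit dimension dependence, if the fit holds everywhere and either respects the multipliers or involves finitely many Lipschitz solution branches (Theorem 8);
- an idealized warm-start rule that achieves the required fit with any descent solver, if discounting dominates the expansion of the dynamics (Corollary 9);
- that the best exponent of the fitting error in Theorem 6 is of order $1/n$ (Theorem 10).

### C. Outline

Sect. II introduces the setting. Sect. III proves the main bound, and Sect. IV treats multipliers and warm starts. Sect. V gives examples and the lower bound. Sect. VI concludes.

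## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the supremum norm. The sets $\mathbb S\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^{n_u}$ are compact and convex, and $\mathbb S$ has nonempty interior. For a sampling time $h\in(0,1]$ and a discount rate $\rho>0$, the dynamics, stage cost, and discount factor are

$$F(s,u)=s+hf(s,u),\qquad c(s,u)=h\ell(s,u),\qquad \gamma=\frac1{1+\rho h}.$$

The functions $f$ and $\ell$ may depend on $h$, so $f$ can be the increment function of a one-step integrator. As in [1], $F$ maps $\mathbb S\times\mathbb U$ into $\mathbb S$, and there are no further state constraints. The optimal value $J^*(s)$ is the minimum of $\sum_{k\ge0}\gamma^kc(s_k,u_k)$ over trajectories from $s$.

The MPC horizon has $N$ steps and prediction time $T=Nh$. Note that $1-\gamma^N\ge\rho T/(1+\rho T)$. We define

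$$\mathcal H(s,u,p)=\ell(s,u)+p^\top f(s,u),\qquad H(s,p)=\min_{u\in\mathbb U}\mathcal H(s,u,p).$$

### A. Critics

Fix $G,K>0$. For $W:\mathbb S\to\mathbb R$, let $DW(s)$ be the set of $p$ with $|p|\le G$ and

$$W(z)\le W(s)+p^\top(z-s)+\tfrac K2|z-s|^2\qquad\forall z\in\mathbb S.\tag{1}$$

The class $\mathcal W$ of *critics* consists of all $W$ with $\|W\|_\infty\le G$ and $DW(s)\ne\emptyset$ for every $s$.

It contains every $C^2$ function with value and gradient bounded by $G$ and with $\nabla^2W\preceq KI$. It is closed under finite minima. In particular, it allows the concave kinks that arise when several plans are optimal.

Applying (1) along finely subdivided segments shows that critics are $G$-Lipschitz. Hence the graph of $DW$ is compact. Adding two instances of (1) gives

$$(p-p')^\top(s-s')\le K|s-s'|^2\qquad\text{for }p\in DW(s),\ p'\in DW(s').\tag{2}$$

**Assumption 1 (Problem data).** The functions $f$ and $\ell$ are continuously differentiable near $\mathbb S\times\mathbb U$. On this set, the functions, their derivatives, and the Lipschitz constants of their derivatives are bounded by $L$. There is $\mu>0$ such that $\mathcal H(s,\cdot,p)$ is $\mu$-strongly convex on $\mathbb U$ for all $s\in\mathbb S$ and $|p|\le\Lambda:=(G+1)e^{LT}$.

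The last condition holds, for example, if $f$ is affine in $u$ and $\ell$ is strongly convex in $u$. No convexity in the state is required.

Assumption 1 is in force throughout. The letter $C$ and the symbol $O(\cdot)$ denote constants and bounds that depend only on $\rho,T,L,\mu,G,K$, unless further dependence is stated. For fixed $T$, they do not depend on $h$ or $N$.

By strong convexity, the minimizer $u^\sharp(s,p)$ of $\mathcal H(s,\cdot,p)$ is $C$-Lipschitz for $|p|\le\Lambda$. By Danskin's theorem, $H$ has the $C$-Lipschitz derivatives

$$\nabla_sH=\nabla_s\mathcal H(s,u^\sharp,p),\qquad \nabla_pH=f(s,u^\sharp).\tag{3}$$

### B. Nonlinear Model Predictive Control

The MPC problem with terminal cost $W\in\mathcal W$ minimizes

$$V_N(s,\mathbf u)=\sum_{k=0}^{N-1}\gamma^kc(s_k,u_k)+\gamma^NW(s_N)$$

over $\mathbf u\in\mathbb U^N$, with $s_0=s$ and $s_{k+1}=F(s_k,u_k)$. We also allow unconverged multiple-shooting iterates.

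A *plan for $W$ from $s$* consists of states $s_0=s,s_1,\dots,s_N\in\mathbb S$, inputs $u_k\in\mathbb U$, and multipliers satisfying

$$\lambda_N\in DW(s_N),\qquad \lambda_k=\gamma\lambda_{k+1}+h\nabla_s\mathcal H(s_k,u_k,\gamma\lambda_{k+1}).\tag{4}$$

Since $|\lambda_k|+1\le(1+hL)(|\lambda_{k+1}|+1)$, all multipliers are bounded by $\Lambda$. The gaps are $d_k=F(s_k,u_k)-s_{k+1}$.

For $\eta\in[0,1]$, the plan is *$\eta$-stationary* if, for all $k<N$ and $u\in\mathbb U$,

$$|d_k|\le h\eta,\qquad \nabla_u\mathcal H(s_k,u_k,\gamma\lambda_{k+1})^\top(u-u_k)\ge-\eta|u-u_k|.\tag{5}$$

Strong convexity then gives

$$|u_k-u^\sharp(s_k,\gamma\lambda_{k+1})|\le\eta/\mu.\tag{6}$$

The *value* of the plan is its Lagrangian,

$$V=\sum_{k=0}^{N-1}\gamma^k\big[c(s_k,u_k)+\gamma\lambda_{k+1}^\top d_k\big]+\gamma^NW(s_N).\tag{7}$$

For a plan without gaps, this is $V_N(s,\mathbf u)$. The case $\eta=0$ gives the KKT conditions. Every local minimizer satisfies them, because (1) provides a differentiable upper bound on the objective that is tight at the plan. Saddle points are allowed as well.

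## III. Value Iteration with Local Solves

### A. Basic Algorithm Description

Start from any $W_0\in\mathcal W$. Iteration $j$ has two parts.

1. Run a local solver on the MPC problem with terminal cost $W_j$. The initial guesses may come from any actor. Let $V(s)$ and $\lambda_0(s)$ be the value and first multiplier of the plan returned at $s$.
2. Fit a critic $W_{j+1}\in\mathcal W$ to $V$.

We call $(W,W^+)\in\mathcal W^2$ a *$(\delta,\eta,\beta)$-step* if there is a measurable set $\mathbb S_{\rm g}\subseteq\mathbb S$ with $\operatorname{vol}(\mathbb S\setminus\mathbb S_{\rm g})\le\beta\operatorname{vol}\mathbb S$ such that each $s\in\mathbb S_{\rm g}$ has an $\eta$-stationary plan for $W$ with

$$|V(s)-W^+(s)|\le\delta.\tag{8}$$

This definition refers neither to $J^*$ nor to global minimizers. The plans may depend on $s$ in an arbitrary way.

It also covers least-squares training. If all plans are $\eta$-stationary and the root-mean-square fitting error under the uniform distribution is $e$, Markov's inequality gives $\delta=e^{4/5}$ and $\beta=e^{2/5}$.

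### B. Contraction and Performance

Define the *defect* of a critic by

$$m(W)=\max\Big\{0,\ \max_{s\in\mathbb S,\ p\in DW(s)}\big[\rho W(s)-H(s,p)\big]\Big\}.$$

The quantities $m(W)$, $\|W\|_\infty$, and $\|J^*\|_\infty$ are at most $C$.

**Lemma 1 (Verification).** Every $W\in\mathcal W$ satisfies $W-J^*\le C(m(W)+h)$.

*Proof.* Let $s^+=F(s,u)$ and $p\in DW(s^+)$. Since $|s^+-s|\le Lh$,

$$-p^\top f(s,u)\le\ell(s,u)-H(s^+,p)+Ch\le\ell(s,u)-\rho W(s^+)+m(W)+Ch.$$

Insert this in (1), applied at $s^+$, and use $1-\rho h=\gamma+O(h^2)$. We obtain

$$W(s)\le c(s,u)+\gamma W(s^+)+h\,m(W)+Ch^2.$$

Iterate along an optimal trajectory and use $h/(1-\gamma)\le C$. ∎

The next lemma shows that the HJB residual at the start of a plan is the discounted residual at its end, up to a small error.

**Lemma 2 (Transport).** Every $\eta$-stationary plan for $W$ satisfies

$$\rho V-H(s_0,\lambda_0)=\gamma^N\big[\rho W(s_N)-H(s_N,\lambda_N)\big]+O(h+\eta).$$

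*Proof.* Let $H_k$, $\nabla_sH_k$, and $\nabla_pH_k$ be evaluated at $(s_k,\lambda_k)$. By (4) and (6), $|\lambda_{k+1}-\lambda_k|\le Ch$ and $|u_k-u^\sharp(s_k,\lambda_k)|\le C(h+\eta)$. Thus (3)–(5) give

$$s_{k+1}-s_k=h\nabla_pH_k+O(h(h+\eta)),$$

$$\lambda_{k+1}-\lambda_k=h(\rho\lambda_k-\nabla_sH_k)+O(h(h+\eta)).$$

In the Taylor expansion of $H_{k+1}-H_k$, the terms containing $\nabla_sH_k$ cancel. Also, $\lambda_k^\top\nabla_pH_k=H_k-\ell(s_k,u_k)+O(h+\eta)$. Therefore

$$H_{k+1}=(1+\rho h)H_k-\rho c(s_k,u_k)+O(h(h+\eta)).$$

Multiplying by $\gamma=1+O(h)$ yields $H_k-\gamma H_{k+1}=\rho c(s_k,u_k)+O(h(h+\eta))$. Sum these identities with weights $\gamma^k$. The gap terms in (7) total at most $T\Lambda\eta$ in absolute value, which proves the claim. ∎

Lemma 2 concerns the multiplier $\lambda_0(s)$, whereas $m(W^+)$ concerns the slopes of $W^+$. These can differ, because a solver that switches often between solutions can trace out values with a different slope. The next lemma limits the supply of solutions: up to $O(\eta)$, they form a Lipschitz family with only $n$ parameters.

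**Lemma 3 (Comparison of plans).** Consider two $\eta$-stationary plans for $W$. Write $\Delta$ for the primed minus the unprimed quantity. Let $D$ be the largest of all $|\Delta s_k|$, $|\Delta u_k|$, and $|\Delta\lambda_k|$. Then

$$|\Delta V-\lambda_0^\top\Delta s_0|\le C(D^2+\eta^2).\tag{9}$$

Moreover, let $\xi=(K+1)s_N-\lambda_N$. There is a constant $h_0>0$ such that, for $h\le h_0$,

$$D\le C(|\Delta\xi|+\eta).\tag{10}$$

*Proof.* Write (7) as

$$V=\sum_{k<N}\gamma^k\big[h\mathcal H(s_k,u_k,\gamma\lambda_{k+1})+\gamma\lambda_{k+1}^\top(s_k-s_{k+1})\big]+\gamma^NW(s_N).$$

Replacing the multipliers in $V'$ by the unprimed ones changes $V'$ by at most $T\eta D$. Now expand the stage terms around the unprimed plan and apply (1) to the terminal term. By (4), the terms linear in the states telescope. Hence

$$\Delta V\le\lambda_0^\top\Delta s_0+\sum_{k<N}\gamma^kh\,\nabla_u\mathcal H_k^\top\Delta u_k+C(D^2+\eta D),$$

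where $\nabla_u\mathcal H_k$ is the gradient in (5). Stationarity of the primed plan gives $(\nabla_u\mathcal H_k')^\top\Delta u_k\le\eta D$, and the two gradients differ by at most $CD$. This proves the upper bound in (9). Exchanging the plans and using $|\Delta\lambda_0^\top\Delta s_0|\le D^2$ proves the lower bound.

By (2), $\Delta\xi^\top\Delta s_N\ge|\Delta s_N|^2$. Thus $|\Delta s_N|\le|\Delta\xi|$ and $|\Delta\lambda_N|\le(K+2)|\Delta\xi|$. Put $e_k=|\Delta s_k|+|\Delta\lambda_k|$. Equation (6) gives $|\Delta u_k|\le C(e_k+e_{k+1}+\eta)$. Equations (4) and (5) then give

$$e_k\le e_{k+1}+Ch(e_k+e_{k+1}+\eta).$$

Choose $h_0$ so that $Ch_0\le1/2$. Absorb the term $Che_k$ and apply the discrete Grönwall inequality backwards to obtain (10). ∎

If the defect fails to contract, then all nearby multipliers differ from a slope of $W^+$ in one common direction.

**Lemma 4 (Slope mismatch).** Let $(W,W^+)$ be a $(\delta,\eta,\beta)$-step. Suppose that $m(W^+)>0$ is attained at $(\bar s,\bar p)$, and put $g=m(W^+)-\gamma^Nm(W)$. For each $\tau\in(0,1]$ there is $w$ with $|w|\le L$ and $\bar s+\tau w\in\mathbb S$ such that

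$$(\lambda_0(s)-\bar p)^\top w\ge g-C\big(|s-\bar s|+\tau+h+\eta+\delta\big)\qquad\forall s\in\mathbb S_{\rm g}.\tag{11}$$

*Proof.* Let $\bar u=u^\sharp(\bar s,\bar p)$ and $v=f(\bar s,\bar u)$. Then

$$\ell(\bar s,\bar u)+\bar p^\top v=\rho W^+(\bar s)-m(W^+).$$

By Lemma 2 and (8),

$$\ell(s,\bar u)+\lambda_0(s)^\top f(s,\bar u)\ge H(s,\lambda_0(s))\ge\rho W^+(s)-\gamma^Nm(W)-C(h+\eta+\delta).$$

Subtraction and Lipschitz continuity give (11) with $v$ in place of $w$.

Apply the constant input $\bar u$ from $\bar s$ and interpolate linearly between sampling times. This curve stays in the convex set $\mathbb S$. Its mean velocity $w$ on $[0,\tau]$ satisfies $|w|\le L$ and $|w-v|\le L^2\tau$, which proves the claim. ∎

We now show that stationary plans cannot fit a critic with the wrong slope on most of a ball, unless that ball is small.

**Lemma 5 (Contraction).** Let $(W,W^+)$ be a $(\delta,\eta,\beta)$-step and $\varepsilon=(\sqrt\delta+\eta+\beta)^{1/(2n+1)}$. With $C$ depending also on $n$ and $\mathbb S$,

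$$m(W^+)\le\gamma^Nm(W)+C(\varepsilon+h),\tag{12}$$

$$\sup(J^*-W^+)\le\gamma^N\sup(J^*-W)+C(\varepsilon+h).\tag{13}$$

*Proof.* We may assume $\delta>0$, since $\delta=0$ follows by a limit. Put $r=\sqrt\delta+\eta+\beta$ and $\tau=C_0\varepsilon$, where $C_0\ge1$ is chosen below. If $\tau\ge1$ or $h>h_0$, both claims follow from boundedness. We therefore assume $h\le h_0$ and $\delta,\eta\le r<\varepsilon\le\tau<1$. The constants in Steps 1 and 2 do not depend on $C_0$.

*Step 1: a ball on which all slopes disagree.* For (12), we may assume $m(W^+)>0$. Take $\bar s,\bar p,g,w$ from Lemma 4. Fix a closed ball $\mathcal B_0\subset\mathbb S$ of positive radius and set

$$\mathcal B=(1-\tau^2)(\bar s+\tau w)+\tau^2\mathcal B_0\subset\mathbb S.$$

Every $z\in\mathcal B$ satisfies $|z-\bar s-\tau w|\le C\tau^2$. For $q\in DW^+(z)$, inequality (2) gives

$$\tau(q-\bar p)^\top w\le(q-\bar p)^\top(z-\bar s)+C\tau^2\le C\tau^2.$$

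Together with (11), this yields $(\lambda_0(s)-q)^\top w\ge g-C_1(\tau+h)$ for all $s\in\mathcal B\cap\mathbb S_{\rm g}$.

It suffices to prove $g\le C_1(\tau+h)+\tau$. Suppose otherwise. Then $w\ne0$ and

$$(\lambda_0(s)-q)^\top w\ge\tau\qquad\forall s\in\mathcal B\cap\mathbb S_{\rm g},\ z\in\mathcal B,\ q\in DW^+(z).\tag{14}$$

*Step 2: a cover by thin sets.* The parameter $\xi$ of Lemma 3 ranges over a set of diameter at most $C$. Cover this set by at most $Cr^{-n}$ cubes of side $r$. Group the states of $\mathcal B\cap\mathbb S_{\rm g}$ according to the cube containing the parameter of their plan.

Fix a nonempty group, a state $x$ in it, and $\lambda=\lambda_0(x)$. By (8)–(10), the group lies in the compact set

$$\mathcal A=\big\{z\in\mathcal B:\ |z-x|\le Cr,\ \ |W^+(z)-W^+(x)-\lambda^\top(z-x)|\le Cr^2\big\}.$$

Suppose that $z$ and $z+tw$ belong to $\mathcal A$, with $t\ge0$. Then $|tw|\le Cr$. For $q\in DW^+(z)$, the definition of $\mathcal A$ and (1) give

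$$t\lambda^\top w-Cr^2\le W^+(z+tw)-W^+(z)\le tq^\top w+Cr^2.$$

By (14), $t\le Cr^2/\tau$. Thus every line parallel to $w$ meets $\mathcal A$ in a set of length at most $Cr^2/\tau$. Fubini's theorem gives $\operatorname{vol}\mathcal A\le Cr^{n+1}/\tau$.

Summing over the groups and adding the exceptional states, we obtain

$$\tau^{2n}\operatorname{vol}\mathcal B_0=\operatorname{vol}\mathcal B\le\beta\operatorname{vol}\mathbb S+Cr/\tau\le Cr/\tau.$$

Hence $\tau^{2n+1}\le C_2r$. But $\tau^{2n+1}=C_0^{2n+1}r$. Choosing $C_0^{2n+1}>C_2$ gives a contradiction and proves (12).

*Step 3: the lower bound.* Let $z\in\mathbb S$. The set $z+\varepsilon(\mathbb S-z)\subset\mathbb S$ has volume $\varepsilon^n\operatorname{vol}\mathbb S>\beta\operatorname{vol}\mathbb S$. It therefore contains some $s\in\mathbb S_{\rm g}$, and $|s-z|\le C\varepsilon$.

Apply the inputs $\mathbf u$ of the plan at $s$, starting from $z$. By Grönwall's inequality, the resulting states differ from the planned ones by at most $C(|s-z|+\eta)$. Consequently,

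$$\begin{aligned}J^*(z)&\le V_N(z,\mathbf u)+\gamma^N\sup(J^*-W)\\&\le W^+(z)+C(|s-z|+\eta+\delta)+\gamma^N\sup(J^*-W).\end{aligned}\tag{15}$$

This proves (13). ∎

**Theorem 6 (Global error bound).** Let Assumption 1 hold. Suppose that each $(W_i,W_{i+1})\in\mathcal W^2$ is a $(\delta_i,\eta_i,\beta_i)$-step, and put $\varepsilon_i=(\sqrt{\delta_i}+\eta_i+\beta_i)^{1/(2n+1)}$. Then, for every $j$,

$$\|W_j-J^*\|_\infty\le C\Big(\gamma^{Nj}+h+\sum_{i=0}^{j-1}\gamma^{N(j-1-i)}\varepsilon_i\Big).\tag{16}$$

In particular, if $(W,W)$ is a $(\delta,\eta,\beta)$-step, then

$$\|W-J^*\|_\infty\le C\Big(h+(\sqrt\delta+\eta+\beta)^{1/(2n+1)}\Big).\tag{17}$$

The constant depends only on $\rho,T,L,\mu,G,K,n$, and $\mathbb S$.

*Proof.* Iterate (12) and (13), using that $m(W_0)$, $\|J^*-W_0\|_\infty$, and $(1-\gamma^N)^{-1}$ are at most $C$. The first recursion and Lemma 1 bound $W_j-J^*$. The second bounds $J^*-W_j$. For (17), take $W_i=W$ and let $j\to\infty$. ∎

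The factor $\gamma^{Nj}$ is that of exact $N$-step value iteration. The bound holds at every state, including those where the solver failed. Within the class $\mathcal W$, a persistent error well above $h$ must therefore show up in the fitting error or in the solver's residuals.

We next apply the theorem to AC4MPC. Let $\hat\pi$ be an actor with value function $J_{\hat\pi}$. Let $\hat J$ be continuous, with

$$\big|\hat J(s)-c(s,\hat\pi(s))-\gamma\hat J(F(s,\hat\pi(s)))\big|\le(1-\gamma)\delta_\pi\qquad\forall s\in\mathbb S.\tag{18}$$

This is the Bellman error assumption of [1]. The terminal cost $V_f$ is the cost of an $R$-step actor roll-out followed by $\hat J$. Let $\hat V(s)$ be the MPC objective of the actor's own input sequence. AC4MPC applies plans that are no worse than this sequence and than the shifted previous plan. By [1, Cor. 4], its closed-loop cost satisfies

$$J_{\rm cl}\le J_{\hat\pi}+2\gamma^{N+R}\delta_\pi.\tag{19}$$

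The nonnegativity used there can be arranged by adding matching constants to $\ell$ and $\hat J$.

**Corollary 7 (Global performance of AC4MPC).** Let Assumption 1 and (18) hold, and let $V_f\in\mathcal W$. Suppose that, on all but a fraction $\beta$ of the states, the solver returns an $\eta$-stationary plan for $V_f$ with $|V(s)-\hat V(s)|\le\sigma$. Then, with a constant as in Theorem 6,

$$\max\{J_{\hat\pi},J_{\rm cl}\}-J^*\le C\Big(h+\big(\sqrt{\sigma+\delta_\pi}+\eta+\beta\big)^{1/(2n+1)}\Big)\quad\text{on }\mathbb S.$$

*Proof.* The left side is bounded, so we may assume $\delta_\pi\le1$. Iterating (18) shows that $\hat J$, $V_f$, and $\hat V$ are each within $\delta_\pi$ of $J_{\hat\pi}$. Thus $(V_f,V_f)$ is a $(\sigma+2\delta_\pi,\eta,\beta)$-step. Apply (17) and then (19). ∎

Condition (18) only says that the critic evaluates its own actor accurately. Under the remaining hypotheses, an actor that is far from optimal can be improved by a local descent solver on a definite fraction of the states, once $h$, $\eta$, and $\delta_\pi$ are small.

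## IV. Multipliers, Solution Branches, and Warm Starts

### A. Removing the Dimension

The dimension entered through the volume argument. Either of two additional properties makes that argument unnecessary.

**Theorem 8 (Dimension-free bounds).** Let Assumption 1 hold, and let $(W,W^+)$ be a $(\delta,\eta,0)$-step with $\mathbb S_{\rm g}=\mathbb S$.

(a) Suppose that the fit respects the multipliers, in the sense that

$$W^+(z)\le V(s)+\lambda_0(s)^\top(z-s)+\tfrac K2|z-s|^2+\delta\qquad\forall s,z\in\mathbb S.\tag{20}$$

Then (12) and (13) hold with $\varepsilon=\sqrt\delta+\eta$.

(b) Suppose that $\mathbb S$ is a union of $M$ arbitrary sets, and that plans from states $s,s'$ in the same set satisfy $D\le L_{\rm p}(|s-s'|+\eta)$. Then (12) and (13) hold with $\varepsilon=M(\sqrt\delta+\eta)$.

The constants depend only on $\rho,T,L,\mu,G,K$, and in (b) on $L_{\rm p}$. For a sequence of such steps, (16) holds with the corresponding $\varepsilon_i$.

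*Proof.* As before, assume $\delta>0$ and $\varepsilon\le1$, and put $r=\sqrt\delta+\eta$. Inequality (13) follows from (15) with $s=z$. For (12), assume $m(W^+)>0$ and use Lemma 4 with $\tau=\varepsilon$. It suffices to find $s$ on the segment from $\bar s$ to $\bar s+\tau w$ with

$$(\lambda_0(s)-\bar p)^\top w\le C\tau.\tag{21}$$

In case (a), take $s=\bar s+rw$ and $z=\bar s$. Equations (20), (8), and (1) give

$$W^+(\bar s)\le W^+(s)-r\lambda_0(s)^\top w+Cr^2\le W^+(\bar s)+r(\bar p-\lambda_0(s))^\top w+Cr^2.$$

This is (21).

In case (b), two of the $M+1$ points $\bar s+irw$, $i=0,\dots,M$, lie in the same set. Call them $s$ and $s+tw$, where $r\le t\le\tau$. Choose $q\in DW^+(s)$, with $q=\bar p$ if $s=\bar s$. By (2), $(q-\bar p)^\top w\le C\tau$. Equations (8), (9), and (1) give

$$t\lambda_0(s)^\top w-Ct^2\le W^+(s+tw)-W^+(s)\le tq^\top w+Ct^2.$$

Division by $t$ proves (21). The final statement follows as in Theorem 6. ∎

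Condition (20) is one-sided, so it remains meaningful at kinks. Part (b) covers a solver that chooses among a few maneuvers, such as passing an obstacle on either side. It may switch between them arbitrarily often.

### B. An Actor That Achieves the Fit

A solver may return values with large jumps, which no critic can fit. We now show that suitable warm starts remove this obstacle. A *descent solver* returns, from every state and initial input sequence, a gap-free $\eta$-stationary plan whose value is at most that of the initial guess.

Fix $W$ and $\delta>0$. Start with a library $\mathcal U$ containing one arbitrary input sequence, and define

$$W_{\mathcal U}(s)=\min_{\mathbf u\in\mathcal U}V_N(s,\mathbf u).$$

At each state, the actor initializes the solver with a minimizing library entry. If some returned sequence $\mathbf u$ satisfies $V_N(z,\mathbf u)<W_{\mathcal U}(z)-\delta$ at some $z$, add it to the library and repeat. Otherwise stop and set $W^+=W_{\mathcal U}$.

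The procedure is idealized, since its stopping test ranges over all states. It performs no global search over inputs.

**Corollary 9 (Any descent solver suffices).** Let Assumption 1 hold. Suppose that, for some $\nu>0$,

$$\gamma|\partial_sF|^2\le1-\nu h\ \text{ on }\mathbb S\times\mathbb U,\qquad G\ge L\max\Big\{\frac2\nu,\frac{1+\rho}\rho\Big\},\qquad K\ge\frac{L(1+G)}\nu.$$

For every descent solver and $W_0\in\mathcal W$, each library construction stops after finitely many additions. The resulting critics satisfy

$$\|W_j-J^*\|_\infty\le C\big(\gamma^{Nj}+\sqrt\delta+\eta+h\big).$$

*Proof.* Fix $u$ and consider $c(\cdot,u)+\gamma W(F(\cdot,u))$. Its absolute value is at most $hL+\gamma G\le G$. For $p\in DW(F(s,u))$, it has an upper bound of the form (1) at $s$, with slope $\gamma p+h\nabla_s\mathcal H(s,u,\gamma p)$. The slope has norm at most $hL+(1-\nu h/2)G\le G$. The curvature is at most $hL(1+G)+(1-\nu h)K\le K$.

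By induction, $V_N(\cdot,\mathbf u)\in\mathcal W$, and the multiplier $\lambda_0$ of a gap-free plan is a slope of this function in the sense of (1). Hence $W_{\mathcal U}\in\mathcal W$.

The functions $V_N(\cdot,\mathbf u)$ of the library entries are pairwise more than $\delta$ apart in the supremum norm. By the Arzelà–Ascoli theorem, there are only finitely many. At termination, the sequence $\mathbf u(s)$ returned at $s$ satisfies

$$V(s)\le W^+(s),\qquad W^+\le V_N(\cdot,\mathbf u(s))+\delta.$$

These inequalities imply (8) and (20). Apply Theorem 8(a). ∎

## V. Examples

### A. An Illustrative Example

Let $\mathbb S=\mathbb U=[-1,1]$, $f=u-s$, $\ell=u^2/2$, $\rho=T=1$, $G=2$, and $h\le1/2$. Then $J^*=0$. Put $a=1-h$.

For a terminal multiplier $\lambda\in[-1,1]$, the KKT conditions give $u_k=-\gamma(\gamma a)^{N-1-k}\lambda$ and

$$s_N=a^Ns-\Gamma\lambda,\qquad V=\gamma^N\big(\tfrac12\Gamma\lambda^2+W(s_N)\big),\qquad \Gamma=h\gamma\sum_{i<N}(\gamma a^2)^i.$$

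The number $\Gamma\le1$ is bounded away from zero uniformly in $h$.

*An exact step need not be a Bellman update.* Let $W(s)=-\max\{|s|,3\Gamma/4\}$. Choose $\lambda=-1$ for $s\ge0$ and $\lambda=1$ otherwise. These plans are stationary, and

$$V(s)=-\gamma^N\big(a^N|s|+\Gamma/2\big)$$

is a concave critic. Hence $(W,V)$ is a $(0,0,0)$-step. At $s=0$, however, the zero input is better by $\gamma^N\Gamma/4$. Theorem 6 therefore cannot be obtained by treating each local solve as an approximate global solve.

*The curvature bound cannot be omitted.* Let $W(s)=w_0+\omega\cos(s/\omega)$, where $(1-\gamma^N)w_0=\gamma^N\Gamma/8$ and $\omega>0$ is small. The terminal condition is

$$\lambda=-\sin\big((a^Ns-\Gamma\lambda)/\omega\big).$$

For every $s$, it has a solution in $[1/2,\,1/2+2\pi\omega/\Gamma]$, because the right side takes both values $\pm1$ there. The corresponding plan has $|V-W(s)|=O(\omega)$. The fitting error thus tends to zero while $W-J^*\ge w_0-\omega$. The critic is smooth and has bounded slope, but its curvature is $1/\omega$.

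*The sampling term cannot be omitted.* Now take $h=N=1$ and $\ell=u^2/2+\phi(s)$. Choose a smooth $\phi$ such that $\psi(u)=u^2/2+\gamma\phi(u)$ has a nonglobal local minimizer $u^\circ$. With the input $u^\circ$ at every state, the critic $W=\phi+\psi(u^\circ)/(1-\gamma)$ gives a $(0,0,0)$-step $(W,W)$ for suitable $G$ and $K$. It differs from $J^*=\phi+\min\psi/(1-\gamma)$.

### B. Dependence on the Dimension

The exponent of $\delta$ in (17) is $1/(4n+2)$. Its order in $n$ cannot be improved, even with exact KKT points at every state.

**Theorem 10 (Lower bound).** For every $n\ge2$, there are sets $\mathbb S,\mathbb U$ and constants $\rho,T,L,\mu,G,K,C$ with the following property. For every sufficiently small $a>0$ and every $h=1/N\le1/2$, there are data satisfying Assumption 1 and a $(\delta,0,0)$-step $(W,W)$ with

$$\delta\le Ca^{n+1},\qquad \|W-J^*\|_\infty\ge a^2/C.$$

Consequently, no bound $O(h+\delta^\vartheta)$ with $\vartheta>2/(n+1)$ holds uniformly over this class.

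*Proof.* We construct stationary plans whose costs nearly fill an interval, and then raise $J^*$ by a small bump. Constants in this proof depend only on $n$.

*The problem.* Let $d=n-1$, $\rho=T=1$, and $s=(\theta,y)\in\mathbb R\times\mathbb R^d$. For a constant $u_{\max}$ chosen below, set

$$\mathbb U=[-u_{\max},u_{\max}]^d,\qquad \mathbb S=\{0\le\theta\le2,\ |y_i|\le1+u_{\max}\theta\ \ \forall i\}.$$

With $t_+=\max\{t,0\}$, $b(\theta)=(1-\theta)_+^2$, and $\chi(\theta)=(\theta-1)_+^2$, define

$$f=(2-\theta,\ b(\theta)u),\qquad \ell=\tfrac12|u|^2+\chi(\theta)\Phi(y).$$

The domain is invariant because $b(\theta)\le2-\theta$. The clock $\theta_k=2-(2-\theta)(1-h)^k$ is at least $2-2/e>1$ for $k\ge N$. Moreover, $y$ stops moving before the state cost starts to accrue. Put

$$\Gamma(\theta)=h\sum_{k\ge0}\gamma^{-k}b(\theta_k)^2,\qquad \alpha(\theta)=h\sum_{k\ge0}\gamma^k\chi(\theta_k).$$

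On $[0,1/2]$, both functions are Lipschitz and lie between positive constants, uniformly in $h$. For such $\theta$, the Cauchy–Schwarz inequality shows that a trajectory whose $y$-component ends at $x$ costs at least

$$Q(s,x)=\frac{|x-y|^2}{2\Gamma(\theta)}+\alpha(\theta)\Phi(x).$$

Equality holds for the inputs

$$u_k=\gamma^{-k}b(\theta_k)(x-y)/\Gamma(\theta).\tag{22}$$

For scales $\omega_i\in(0,a]$ to be specified, choose

$$\Phi(x)=\sum_{i=1}^d\Big[-\frac{\Gamma(0)^{-1}-2a}{2\alpha(0)}x_i^2+\omega_i^2\cos(x_i/\omega_i)\Big].$$

If $|s|\le c_0a$ for a small constant $c_0>0$, then $Q(s,\cdot)$ is a constant plus $\sum_iQ_i(x_i)$, where

$$Q_i(x_i)=\tfrac\kappa2(x_i-x_i^\circ)^2+\alpha\omega_i^2\cos(x_i/\omega_i).$$

Here $\alpha=\alpha(\theta)$, $\kappa\in[a,3a]$, and $x_i^\circ=y_i/(\kappa\Gamma(\theta))\in[-1,1]$.

*Critical values.* All critical points of $Q_i$ lie in the interval $I_i=\{|x_i-x_i^\circ|\le\alpha\omega_i/\kappa\}$. They are therefore uniformly bounded. Choose $u_{\max}$ so that (22) is feasible for all of them. It follows that $J^*(s)=\min_xQ(s,x)$ for $|s|\le c_0a$. Assumption 1 holds with $\mu=1$ and a uniform $L$.

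For small $a$, the length of $I_i$ is at least $2\pi\omega_i$. Every subinterval of this length contains a critical point, since $Q_i'\le0$ where $\sin(x_i/\omega_i)=1$ and $Q_i'\ge0$ where $\sin(x_i/\omega_i)=-1$. On $I_i$, the quadratic term has slope at most $\alpha\omega_i$ and ranges over $[0,\alpha^2\omega_i^2/(2\kappa)]$. Each number in this range is thus within $C\omega_i^2$ of $Q_i(x_i)-\min Q_i$ for some critical point $x_i$.

Aim $C\omega_i^2$ below a given target, or take the minimizer if the target is smaller than this. We obtain constants $c_1,C_1>0$ such that, for every $t\in[0,c_1\omega_i^2/a]$, some critical point satisfies

$$0\le t-\big(Q_i(x_i)-\min Q_i\big)\le C_1\omega_i^2.\tag{23}$$

Set $\omega_1^2=a^3$ and $\omega_{i+1}^2=(C_1/c_1)a\,\omega_i^2$. For small $a$, all $\omega_i\le a$. The remainder in (23) is then an admissible target for the next coordinate. Hence, for each $t\in[0,c_1a^2]$, there is a critical point $x$ of $Q(s,\cdot)$ with

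$$|Q(s,x)-J^*(s)-t|\le C_1\omega_d^2\le Ca^{n+1}.\tag{24}$$

*The critic.* Let $c_2=\min\{c_0,\sqrt{c_1}\}$ and

$$W=J^*+E,\qquad E(s)=(c_2a-|s|)_+^2.$$

For any fixed infinite input sequence, the maps $s\mapsto s_k$ have uniformly bounded and Lipschitz derivatives. Indeed, $\theta_k$ is affine and nonexpansive in $\theta$, and at most $N$ terms $hb(\theta_i)u_i$ contribute to $y_k$. Since $\sum_kh\gamma^k\le2$, the total cost has the same regularity.

The cost of a sequence that is optimal at $s$ therefore supplies an upper bound (1) for $J^*$ at $s$. The function $E$ is the squared distance to $\{|s|\ge c_2a\}$, so it has such bounds with curvature $2$. Thus $W\in\mathcal W$ for uniform $G$ and $K$. At every terminal state, $E$ vanishes with slope zero. The gradient of the cost of an optimal tail is consequently an admissible $\lambda_N$.

*The plans.* If $|s|>c_2a$, use the first $N$ inputs of an optimal sequence. They form a stationary plan with $V=J^*(s)=W(s)$.

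If $|s|\le c_2a$, take $x$ from (24) with $t=E(s)$ and use (22). The zero tail is optimal from $s_N$. The derivative of the total cost with respect to $u_k$ is $hb(\theta_k)\nabla_xQ(s,x)=0$. The plan is therefore stationary, and its value $Q(s,x)$ is within $Ca^{n+1}$ of $W(s)$.

Finally, $W(0)-J^*(0)=c_2^2a^2$. Taking $h\le a^3$ and $a\to0$ proves the last statement. ∎

## VI. Conclusion, Discussion, and Outlook

For uniformly semiconcave critics and a Hamiltonian that is strongly convex in the input, fitted value iteration does not require global solutions of its MPC subproblems. Stationary plans and a good fit give the usual geometric rate, up to the fitting, solver, and sampling errors. The same argument turns the actor-relative guarantee of AC4MPC into a bound relative to $J^*$.

The results suggest specific roles for the components. The actor should prevent jumps in the solver's values. The critic needs an upper curvature bound, but no lower one. Using the multipliers in the fit, as in (20), removes a dimension dependence that is unavoidable when only values are matched.

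The guarantees have limits. Our constants grow at least exponentially with $T$, and Theorem 6 is quantitatively weak in high dimension. That theorem assumes a good fit and does not show that neural network training finds one. An arbitrarily accurate fit need not be attainable when $J^*$ lies outside $\mathcal W$. Hard state constraints, stochastic dynamics, and undiscounted costs are not covered. For $n\ge2$, the exact exponent of $\delta$ lies between $1/(4n+2)$ and $2/(n+1)$ and remains open.
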